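# Minimax Gradient Estimation for Non-differentiable Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee, Yu and Yang extended the reparameterization gradient to models with if statements by sampling from the boundaries between branches. We determine how much their estimator can be improved. Consider a Gaussian variational distribution in dimension $n$, and a piecewise-constant log-likelihood that jumps by at most one across each of $L$ known hyperplanes. With $N$ branch evaluations, boundary sampling has mean squared error $O(L^2/N)$. We prove that for $L\ge800n$ and $N\le2^{\sqrt n}$, no estimator has a smaller order of worst-case error, even if it is biased and adaptive. The threshold is nearly sharp: a better unbiased estimator exists once $\log N\gg\sqrt{n\log n}$. More generally, we determine the minimax error for all $N\le(L/400n)^n$ up to a factor $O(\min\{\log n,\log\log N\})$. The upper bound comes from a new dimension-free approximation theorem for functions on hyperplane arrangements.

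## 1 Introduction

The reparameterization gradient is biased when the density of a model jumps, as it often does in a probabilistic program with if statements. Lee, Yu and Yang [1] identified the missing term as a sum of surface integrals. For a program with $L$ affine branch conditions, they estimate it by choosing a condition at random, sampling a point on its hyperplane, and comparing the two branches that meet there. They prove unbiasedness and report low variance in experiments.

When jumps are bounded by one, the worst-case variance of this procedure is of order $L^2/N$ for $N$ branch evaluations. There seem to be many ways to reduce it. An estimator could share evaluations between hyperplanes, learn a control variate, adapt to earlier evaluations, or accept some bias. Our goal is to find out what all such methods can achieve.

We show that in high dimension they gain at most a constant factor in the worst case, until the budget reaches $2^{\sqrt n}$. Between $2^{\sqrt n}$ and $2^n$ evaluations, the optimal error is $nL^2/(N\log^2N)$. Beyond that, it is $L^2/(nN^{1+2/n})$. The last two rates hold up to factors of $\log\log N$ and $\log n$, respectively.

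The lower bound uses a model in which some branch conditions select one of many regions, and the others encode an independent unknown vector in each region. The upper bound must handle every arrangement of hyperplanes, with a budget that may be far too small to cover the latent space. Its main ingredient is an entropy inequality for matrix-valued functions, which uses the fact that each boundary has a constant normal vector.

## 2 Variational Inference and Boundary Sampling

We first fix the class of models and the measure of cost. Throughout, $X\sim\mathcal N(0,I_n)$, $\varphi$ is the standard normal density on $\mathbb R$, and $|\cdot|$ is the Euclidean norm. The letters $c,C$ denote positive universal constants that may change between occurrences.

An *arrangement* consists of $L$ distinct hyperplanes $\{z\in\mathbb R^n\mid a_l\cdot z=c_l\}$ with $|a_l|=1$. The *pattern* $\sigma(z)\in\{-1,1\}^L$ has $l$-th entry $1$ exactly when $a_l\cdot z>c_l$. A scalar- or vector-valued function $h$ on $\{-1,1\}^L$ has *unit jumps* if changing one entry changes its value by at most $1$ in norm. We abbreviate $h(\sigma(z))$ to $h(z)$.

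For scalar $h$ with unit jumps, consider the unnormalized posterior and variational family
$$r(z)=\mathcal N(z\mid0,I)\,e^{h(z)},\qquad q_\theta(z)=\mathcal N(z\mid\theta,I).$$
These satisfy the simple-boundary condition of [1]. The evidence lower bound is $-|\theta|^2/2+\mathbb E[h(\theta+X)]$. The first term gives the ordinary reparameterization gradient $-\theta$, and the second gives the boundary contribution. By shifting the offsets $c_l$, we may take $\theta=0$. The gradient is then
$$g(h)=\mathbb E[Xh(X)]=\sum_{l=1}^L\varphi(c_l)\,a_l\,\mathbb E[J_l(X)\mid a_l\cdot X=c_l],\tag{1}$$
where $J_l$ is the jump of $h$ across the $l$-th hyperplane.

An *estimator with budget $N$* knows the arrangement and evaluates $h$ exactly at no more than $N$ patterns. It may be randomized and adaptive, and its other computation is free. It may even force a pattern that no $z$ produces. One evaluation reveals the whole formula for $r$ on a branch, so it covers queries for values and derivatives. Define
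$$\mathsf{Risk}(n,L,N)=\sup_{\text{arrangement}}\ \inf_{\text{estimator }\hat g}\ \sup_{h\text{ with unit jumps}}\mathbb E|\hat g-g(h)|^2 .$$

*Boundary sampling* draws $l$ uniformly, draws $X$ conditioned on $a_l\cdot X=c_l$, and returns $L\varphi(c_l)J_l(X)a_l$. This is the subsampled boundary estimator of [1]. It costs two evaluations, is unbiased by (1), and has norm at most $L/\sqrt{2\pi}$. Averaging $\lfloor N/2\rfloor$ copies, each with a fresh $l$, gives
$$\mathsf{Risk}(n,L,N)\le \frac{L^2}{2N}\qquad(N\ge2).\tag{2}$$

## 3 Optimal Error for Non-differentiable Models

Our bounds involve the quantities
$$k=\min\{n,\log_2(2N)\},\qquad w=kN^{1/n}.$$

**Theorem 1.** *If $N\ge2$ and $L\ge400\,nN^{1/n}$, then*
$$\mathsf{Risk}(n,L,N)\ \ge\ c\,\frac{L^2}{N}\min\Big\{1,\frac n{w^2}\Big\}.$$

Some condition on $L$ is necessary. For $L\ge n$, an arrangement has at most $(eL/n)^n$ cells, and evaluating all of them gives the exact gradient.

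The construction explains where $\sqrt n$ comes from. Half of the hyperplanes select one of $K$ regions. For $K\le2^n$, they can be grouped into about $\log K$ tight bundles, so $h$ may change by about $L/\log K$ between regions. The other half support, in each region, a function with $n$ unknown parameters and amplitude about $L/\sqrt n$. These functions can be chosen independently as long as $\log K\lesssim\sqrt n$. The proof is in Appendix A.

One might expect a more intricate arrangement to keep the problem equally hard for much larger budgets. The next theorem rules this out.

**Theorem 2.** *Fix an arrangement and $N\ge4$. If $\Phi:\{-1,1\}^L\to\mathbb R^p$ has unit jumps, there is a set $S$ of at most $N/2$ patterns such that $e(x)=\operatorname{dist}(\Phi(x),\operatorname{span}\Phi(S))$ satisfies*
$$\mathbb E[e(X)]\le C\,\frac{L\sqrt{\log(2k)}}{w},\qquad e(X)\le64LN^{-1/n}\quad\text{almost surely}.$$

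For $N\le2^n$, the mean error is $O(L\sqrt{\log\log N}/\log N)$, which depends on neither $n$ nor $p$. The proof is in Appendix B. Applying the theorem to a vector of candidate models gives a control variate for all of them at once.

**Theorem 3.** *For every arrangement and $N\ge2$, there is an unbiased, non-adaptive estimator with budget $N$ such that, for every $h$ with unit jumps,*
$$\mathbb E|\hat g-g(h)|^2\ \le\ C\,\frac{L^2}{N}\min\Big\{1,\frac{n\log(2k)}{w^2}\Big\}.$$

*Proof.* Boundary sampling gives the first term of the minimum. After enlarging $C$, it also covers $N<8$. So let $N\ge8$, and put $\Delta=L\sqrt{\log(2k)}/w$.

Adding a constant to $h$ does not change $g(h)$. At the cost of one evaluation, we may therefore assume that $h$ vanishes at a fixed pattern. The functions with unit jumps that vanish there form a polytope. Let $h_1,\dots,h_p$ be its vertices.

Fix a probability vector $\pi\in\mathbb R^p$. The function $\Phi=(\sqrt{\pi_j}\,h_j)_j$ has unit jumps, so Theorem 2 provides $S$ and $e$. Write the projection of $\Phi(x)$ onto $\operatorname{span}\Phi(S)$ as $\sum_{s\in S}\lambda_s(x)\Phi(s)$, with coefficients that depend only on $\sigma(x)$. For any $h$, set $\tilde h(x)=\sum_{s\in S}\lambda_s(x)h(s)$. Then
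$$\sum_j\pi_j\big(h_j(x)-\tilde h_j(x)\big)^2=e(x)^2.\tag{3}$$

Let $\omega(x)=|x|(e(x)+\Delta)/Z$, where $Z$ is chosen so that $\mathbb E[\omega(X)]=1$. Draw $M=\lfloor N/4\rfloor$ independent points $X_i$ with density $\omega$ relative to $\mathcal N(0,I)$, and return
$$\hat g=\mathbb E[X\tilde h(X)]+\frac1M\sum_{i=1}^M\frac{X_i\,\big(h(X_i)-\tilde h(X_i)\big)}{\omega(X_i)}.$$
This estimator is unbiased and uses at most $1+N/2+N/4\le N$ evaluations. By (3), its $\pi$-averaged variance is at most $\mathbb E[|X|^2e(X)^2/\omega(X)]/M\le Z^2/M$.

To bound $Z$, note that
$$\mathbb E(|X|-2\sqrt n)_+\le\frac{\mathbb E(|X|-\sqrt n)^2}{4\sqrt n}\le\frac{\mathbb E(|X|^2-n)^2}{4n^{3/2}}=\frac1{2\sqrt n}.$$
Theorem 2 and $k\le n$ now give
$$Z\le\sqrt n\,\Delta+2\sqrt n\,\mathbb E[e(X)]+\frac{32LN^{-1/n}}{\sqrt n}\le C\sqrt n\,\Delta.$$
Thus, for each $\pi$, one of these estimators has $\pi$-averaged variance at most $V=Cn\Delta^2/N$.

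Associate with each of these estimators its vector of variances at $h_1,\dots,h_p$. The convex hull of these vectors meets $(-\infty,2V)^p$. Otherwise, a separating hyperplane would give a $\pi$ under which every averaged variance is at least $2V$. Hence a finite random mixture of the estimators has variance below $2V$ at every vertex. The mixture is linear in $h$ for each value of its random seed. Its variance is therefore convex in $h$, and the bound holds on the whole polytope. ∎

## 4 Comparison with Boundary Sampling

Combining Theorems 1 and 3 gives three regimes.

**Corollary 4.** *For $N\ge2$ and $L\ge400\,nN^{1/n}$, the following holds up to universal constants.*

| Budget | Lower bound on $\mathsf{Risk}$ | Upper bound divided by lower bound, at most |
|---|---|---|
| $N\le2^{\sqrt n}$ | $L^2/N$ | $1$ |
| $2^{\sqrt n}\le N\le2^n$ | $nL^2/(N\log^2N)$ | $\log\log(4N)$ |
| $N\ge2^n$ | $L^2/(nN^{1+2/n})$ | $\log(2n)$ |

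Boundary sampling is thus minimax optimal in the first regime. For smaller $L$, we can place the hard instance in a subspace. This proves optimality whenever $(\log_2N)^2\le\min\{n,\lfloor L/800\rfloor\}$.

The worst-case variance of boundary sampling remains of order $L^2/N$ in all three regimes. To see this, take $|c_l|\le1$ and $h=\frac12\sum_l\pm\sigma_l$. A single sample has squared norm at least $\varphi(1)^2L^2$, while $|g(h)|^2\le L$ for some choice of signs. So boundary sampling is suboptimal by an unbounded factor when $\log N/\sqrt{n\log(2n)}\to\infty$.

These are worst-case statements about the number of evaluations. Theorem 1 also holds for any larger class of piecewise-smooth models, but it does not restrict methods that inspect the source code of the branches. Theorem 3 concerns piecewise-constant log-likelihoods, and we do not claim that its estimator can be computed efficiently.

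## 5 Related Work

The closest work is [1], whose estimator gives (2). Boundary terms also appear in differentiable rendering [2] and in languages with parametric discontinuities [3]. Other methods smooth the branch conditions [4] or mix score and pathwise estimators [5]. Scheffler *et al.* [6] give an unbiased correction that needs no knowledge of the boundaries. They compute its variance near one discontinuity and ask for a lower bound there. Our bounds address the different case of many known boundaries, for which we know of no published minimax rate.

Averaging over random inputs to obtain lower bounds goes back to Bakhvalov [7], as does the exponent $1+2/n$ for Lipschitz integrands. Subtracting an approximation before sampling is equally classical, and Hinrichs [8] studied changes of density that work for a whole function class. In our setting, Haussler's packing theorem [9] alone gives a control variate with error $O(nL^2N^{-1-2/n})$. That bound improves on (2) only for $N>n^{n/2}$, and it is a factor $n^2$ above our lower bound there. Bizeul and Klartag [10] study subexponential sample sizes for a different problem, regression of Euclidean Lipschitz functions.

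The proof of Theorem 2 borrows several techniques. It differentiates entropy along a semigroup, following Bakry and Émery [11] and matrix-valued work such as [12]. The idea that bounded displacements make entropy linear in boundary size comes from the log-Cheeger inequality for convex bodies [13]. We also use rejection sampling to simulate a channel [14], and repeated length-squared sampling of residuals [15, 16].

## 6 Conclusion

We have shown that boundary sampling is optimal for budgets up to $\exp(n^{1/2+o(1)})$, and have found the optimal error beyond that threshold up to a factor $O(\log(2k))$. Lee *et al.* suggest that the boundary may contribute little estimation error because it is a small set. On our hard instances it contributes all of the error, and no estimator avoids this.

We have not been able to remove the factor $\log(2k)$, which comes from one truncation in Appendix B.2. It also remains open whether the rate of Theorem 3 can be attained in time polynomial in $n$, $L$ and $N$.

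## References

[1] W. Lee, H. Yu, H. Yang. Reparameterization gradient for non-differentiable models. *NeurIPS*, 2018.

[2] T.-M. Li, M. Aittala, F. Durand, J. Lehtinen. Differentiable Monte Carlo ray tracing through edge sampling. *ACM Trans. Graph.*, 2018.

[3] S. P. Bangaru, J. Michel, K. Mu, G. Bernstein, T.-M. Li, J. Ragan-Kelley. Systematically differentiating parametric discontinuities. *ACM Trans. Graph.*, 2021.

[4] B. Khajwal, C.-H. L. Ong, D. Wagner. Fast and correct gradient-based optimisation for probabilistic programming via smoothing. *ESOP*, 2023.

[5] H. J. T. Suh, M. Simchowitz, K. Zhang, R. Tedrake. Do differentiable simulators give better policy gradients? *ICML*, 2022.

[6] M. Scheffler, W. Jallet, C. Schmid, J. Carpentier. Unbiased first-order randomized smoothing for differentiable simulators. arXiv:2612.22624, 2026.

[7] N. S. Bakhvalov. On the approximate calculation of multiple integrals. *Vestnik MGU*, 1959.

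[8] A. Hinrichs. Optimal importance sampling for the approximation of integrals. *J. Complexity*, 2010.

[9] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory Ser. A*, 1995.

[10] P. Bizeul, B. Klartag. Entropy and learning of Lipschitz functions under log-concave measures. arXiv:2509.10355, 2025.

[11] D. Bakry, M. Émery. Diffusions hypercontractives. *Séminaire de Probabilités XIX*, 1985.

[12] L. Gao, M. Junge, N. LaRacuente. Fisher information and logarithmic Sobolev inequality for matrix valued functions. arXiv:1807.08838, 2018.

[13] R. Kannan, L. Lovász, R. Montenegro. Blocking conductance and mixing in random walks. *Combin. Probab. Comput.*, 2006.

[14] P. Harsha, R. Jain, D. McAllester, J. Radhakrishnan. The communication complexity of correlation. *IEEE Trans. Inf. Theory*, 2010.

[15] A. Frieze, R. Kannan, S. Vempala. Fast Monte-Carlo algorithms for finding low-rank approximations. *J. ACM*, 2004.

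[16] A. Deshpande, L. Rademacher, S. Vempala, G. Wang. Matrix approximation and projective clustering via volume sampling. *Theory of Computing*, 2006.

# Supplementary Material

## A Proof of Theorem 1

We first allow hyperplanes to coincide, and separate them at the end.

**The arrangement.** Let $d=\min\{n,N\}$, $m=\lceil\log_2(4N/d)\rceil$ and $K=2^m$, so that $4N/d\le K\le8N/d$. Write $m=m_1+\dots+m_n$ with integers $0\le m_i\le\lceil m/n\rceil$, and put $q_i=2^{m_i}$.

If $q_i\ge2$, cut $[0,\infty)$ into $2q_i$ consecutive intervals that are equally likely for $|X_i|$. Give the $j$-th interval the label $j\bmod q_i$. If $q_i=1$, use a single label and no cuts. The *address* of $z$ is the tuple of labels of $|z_1|,\dots,|z_n|$.

There are $K$ equally likely addresses. Half of the probability of each label lies above the median of $|X_i|$, which exceeds $2/3$. Hence
$$\mu_{i,\alpha}:=\mathbb E\big[\,|X_i|\ \big|\ X\text{ has address }\alpha\big]\ge1/3.$$

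Each cut gives two hyperplanes. The number $Q$ of these *address hyperplanes* satisfies
$$Q\le4\min\{n,m\}\,2^{\lceil m/n\rceil}\le8\cdot3k\cdot(8N)^{1/n}\le192w.$$
If $N<n$, then $m=2$ and $Q=12$.

Include $p_1=\lfloor L/(2Q)\rfloor$ copies of each address hyperplane, and $p_2=\lfloor L/(2d)\rfloor$ copies of $\{z_i=0\}$ for each $i\le d$. Add unused hyperplanes to reach a total of $L$. The assumption on $L$ gives $p_1\ge L/(4Q)$ and $p_2\ge L/(4d)$. Put $A=\min\{p_1/2,\ p_2\sqrt d\}$. Considering the cases $d=n$ and $d=N<n$ separately, we obtain
$$A^2d\ \ge\ cL^2\min\{1,d/Q^2\}\ \ge\ cL^2\min\{1,n/w^2\}.\tag{4}$$

**The models.** For a pattern $\sigma$, let $y_j(\sigma)$ be the average of its entries over the copies of the $j$-th address hyperplane. Let $v_i(\sigma)$ be the average over the copies of $\{z_i=0\}$.

For patterns of open cells, the signs of the $y_j$ determine the address. Extend this rule arbitrarily to all sign vectors in $\{-1,0,1\}^Q$, and call the resulting address $\alpha(\sigma)$. Given a block $b_\alpha\in[-1,1]^d$ for each address, define
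$$h_b(\sigma)=A\,\min_j|y_j(\sigma)|\,\sin\frac{b_{\alpha(\sigma)}\cdot v(\sigma)}{2\sqrt d}.$$

This function has unit jumps. A flip that changes $v_i$ changes $h_b$ by at most $A/(p_2\sqrt d)\le1$. A flip that changes $y_j$ but not its sign changes $h_b$ by at most $2A/p_1\le1$. If the sign changes, the old and new values of $|y_j|$ sum to $2/p_1$. The old and new values of $|h_b|$ then sum to at most $1$.

The signs of the $X_i$ are independent of their magnitudes. So, for $i\le d$,
$$g(h_b)_i=\frac AK\sum_\alpha\mu_{i,\alpha}T(b_\alpha)_i,\qquad T(b)=\mathbb E\Big[s\,\sin\frac{b\cdot s}{2\sqrt d}\Big],\tag{5}$$
where $s$ is uniform on $\{-1,1\}^d$. For a unit vector $x$ and $b\in[-1,1]^d$, the inequality $\cos t\ge1-t^2/2$ gives
$$x^\top DT(b)\,x\ \ge\ \frac1{2\sqrt d}\Big(1-\frac{\mathbb E[(x\cdot s)^2(b\cdot s)^2]}{8d}\Big)\ \ge\ \frac1{2\sqrt d}\Big(1-\frac{3|b|^2}{8d}\Big)\ \ge\ \frac1{4\sqrt d}.$$
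Integrating along a segment yields
$$|T(b)-T(b')|\ge\frac{|b-b'|}{4\sqrt d}\qquad\text{for }b,b'\in[-1,1]^d.\tag{6}$$

**Posterior variance.** Draw the blocks independently and uniformly, and fix the random seed of the estimator. When it queries $\sigma$, tell it the number $b_{\alpha(\sigma)}\cdot v(\sigma)$, which determines $h_b(\sigma)$.

Each answer is a linear measurement of one block, and the earlier answers determine which measurement is made. By induction, the blocks remain independent given the transcript $\mathcal T$. Put $\hat b_\alpha=\mathbb E[b_\alpha\mid\mathcal T]$. The mean squared error is at least the expected posterior variance, so
$$\mathbb E|\hat g-g(h_b)|^2\ \ge\ \frac{A^2}{9K^2}\sum_\alpha\mathbb E\operatorname{tr}\operatorname{Cov}\big(T(b_\alpha)\mid\mathcal T\big)\ \ge\ \frac{A^2}{144K^2d}\sum_\alpha\mathbb E|b_\alpha-\hat b_\alpha|^2.\tag{7}$$
The first step uses (5). The second applies (6) to two independent posterior samples.

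Let $N_\alpha$ be the number of measurements of block $\alpha$, and let $\varepsilon=1/200$. We claim that
$$\Pr\big[N_\alpha\le d/2,\ |b_\alpha-\hat b_\alpha|\le\varepsilon\sqrt d\,\big]\le1/4.\tag{8}$$

Fix the other blocks, and view $\hat b_\alpha$ as a fixed measurable function of the answers. Suppose temporarily that $b_\alpha$ is standard Gaussian. Given a transcript with $N_\alpha\le d/2$, the component $G$ of $b_\alpha$ orthogonal to the measured vectors is standard Gaussian in some dimension $r\ge d/2$. For every $x$,
$$\Pr[|G-x|\le\varepsilon\sqrt d\,]\le e^{d/2}\,\mathbb E\,e^{-|G-x|^2/(2\varepsilon^2)}\le e^{d/2}\varepsilon^r\le(e\varepsilon)^{d/2}.$$
The uniform density on $[-1,1]^d$ is at most $(\pi e/2)^{d/2}$ times the Gaussian density. So the probability in (8) is at most $(\pi e^2\varepsilon/2)^{d/2}\le1/4$, as claimed.

Since $\sum_\alpha N_\alpha\le N$, we have $\sum_\alpha\Pr[N_\alpha>d/2]\le2N/d\le K/2$. Together with (8), this gives
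$$\sum_\alpha\mathbb E|b_\alpha-\hat b_\alpha|^2\ge\varepsilon^2dK/4.$$
By (7), the error is at least $cA^2/K\ge cA^2d/N$. Inequality (4) turns this into the stated bound.

**Distinct hyperplanes.** Perturb the offsets so that all hyperplanes are distinct, and keep the functions $h_b$ on patterns unchanged. The answers to queries stay the same. The gradient changes by at most $2A\,\mathbb E[|X|\mathbf 1\{\text{the pattern of }X\text{ changes}\}]$, which tends to zero uniformly in $b$. The bound therefore survives a sufficiently small perturbation. ∎

## B Proof of Theorem 2

We build $S$ by repeatedly halving the mean approximation error. Put $\Gamma(1)=1$, and $\Gamma(t)=(2/t)^n$ for $0<t<1$.

**Lemma 5.** *Let $0<t\le1$. Suppose that $\Psi:\{-1,1\}^L\to\mathbb R^p$ has unit jumps, $|\Psi(X)|\le tL$ almost surely, and $\beta=\mathbb E|\Psi(X)|>0$. Put $\Lambda=2tL/\beta\ge2$. Then some set $S$ of at most $\Gamma(t)\exp(C\Lambda\sqrt{\log\Lambda})$ patterns satisfies*
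$$\mathbb E\operatorname{dist}(\Psi(X),\operatorname{span}\Psi(S))\le\beta/2.$$

Sections B.1–B.3 prove the lemma, and Section B.4 deduces the theorem.

For $s\in[0,1]$, the *coupling at scale $s$* is $X=\sqrt{1-s^2}\,Y+s\xi$, where $Y$ and $\xi$ are independent standard Gaussians. We write $P_sf(y)=\mathbb E[f(X)\mid Y=y]$.

### B.1 Smoothing and normalization

Let $\eta=\beta/(8L)\le t/8$ and $\Psi_\eta=P_\eta\Psi$. In the coupling at scale $\eta$, the pair $(a_l\cdot X,a_l\cdot Y)$ has the law of $(r\cos U,\ r\cos(U+\arcsin\eta))$, where $U$ is a uniform angle independent of $r$. Given $r$, the condition $r\cos U>c_l$ defines an arc. So the $l$-th hyperplane separates $X$ from $Y$ with probability at most $\arcsin(\eta)/\pi\le\eta/2$. Therefore
$$\mathbb E|\Psi-\Psi_\eta|\le L\eta/2=\beta/16.\tag{9}$$

The distributional derivative of $\Psi$ is a sum of surface measures on the hyperplanes. The $l$-th has coefficient $J_la_l^\top$, where the jump vector $J_l$ has norm at most $1$. Smoothing gives
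$$D\Psi_\eta=\sum_lj_l\,a_l^\top,\qquad|j_l(x)|\le\psi_{l,\eta}(x):=\frac1\eta\,\varphi\Big(\frac{c_l-\sqrt{1-\eta^2}\,a_l\cdot x}{\eta}\Big).$$

In the coupling at any scale $s\le t$, we have
$$\mathbb E\,\psi_{l,\eta}(X)\le1,\qquad\mathbb E\sqrt{\mathbb E[\psi_{l,\eta}(X)^2\mid Y]}\le C\sqrt\Lambda.\tag{10}$$
The first expectation equals $\varphi(c_l)$. For the second, use $\psi_{l,\eta}\le1/\eta$ and $P_s\psi_{l,\eta}=\psi_{l,s'}$, where $1-s'^2=(1-s^2)(1-\eta^2)$ and hence $s'\le2t$. We also have $\mathbb E\sqrt{\psi_{l,s'}(Y)}\le C\sqrt{s'}$. This is immediate for $s'\ge1/2$. For $s'<1/2$, it follows by bounding the density of $a_l\cdot Y$ by $1$ and integrating. The second expectation in (10) is thus at most $C\sqrt{t/\eta}\le C\sqrt\Lambda$.

Now define
$$R=\sqrt{|\Psi_\eta|^2+\beta^2},\qquad u=\frac{\Psi_\eta}{\sqrt{\beta R}}.$$
The function $u$ is smooth and bounded, with bounded derivatives of every order. Since $|u|^2\le|\Psi_\eta|/\beta$,
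$$|u|^2\le\Lambda,\qquad\mathbb E|u|^2\le1,\qquad\mathbb ER\le2\beta.\tag{11}$$
The Jacobian of $u$ as a function of $\Psi_\eta$ is $(\beta R)^{-1/2}\big(I-\Psi_\eta\Psi_\eta^\top/(2R^2)\big)$, which has norm at most $(\beta R)^{-1/2}$. Also, $R\ge\beta$ and $|u|\le\sqrt{R/\beta}$. Hence
$$Du=\sum_lv_l\,a_l^\top,\qquad|v_l|\le\psi_{l,\eta}/\beta,\qquad|v_l|\,|u|\le\psi_{l,\eta}/\beta.\tag{12}$$

### B.2 The entropy inequality

Let $\rho=uu^\top$. Denote the eigenvalues of $P_t\rho(y)$ by $\lambda_j(y)$, and their sum by $\tau(y)$. We will prove
$$\mathbb E\sum_j\lambda_j(Y)\log\frac{\tau(Y)}{\lambda_j(Y)}\ \le\ \mathcal H:=C\Lambda\sqrt{\log\Lambda},\tag{13}$$
where zero eigenvalues contribute zero.

For $\epsilon>0$, put $\Sigma=P_s\rho(Y)+\epsilon I$ and $H(s)=\mathbb E\operatorname{tr}(\Sigma\log\Sigma)$. The derivative of the matrix logarithm at $\Sigma$ is
$$\mathcal D(M)=\int_0^\infty(\Sigma+xI)^{-1}M(\Sigma+xI)^{-1}\,dx.$$
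This linear map preserves the semidefinite order and sends $\Sigma$ to $I$.

Fix $0<s<t$, and use the coupling at scale $s$. The standard Ornstein–Uhlenbeck identities are
$$\partial_sP_s=\frac s{1-s^2}\Big(\sum_i\partial_i^2-y\cdot\nabla\Big)P_s,$$
$$\partial_iP_s\rho(Y)=\sqrt{1-s^2}\ \mathbb E[\partial_i\rho(X)\mid Y]=\frac{\sqrt{1-s^2}}s\ \mathbb E[\xi_i\rho(X)\mid Y].$$
Integrate by parts, and then use each expression for $\partial_iP_s\rho$ once. By (12),
$$-H'(s)=\frac s{1-s^2}\sum_i\mathbb E\operatorname{tr}\big[\partial_iP_s\rho\ \mathcal D(\partial_iP_s\rho)\big]=2\sum_l\mathbb E\big\langle v_l(X),G_l\,u(X)\big\rangle,\tag{14}$$
where $G_l=\mathcal D\big(\mathbb E[(a_l\cdot\xi)\rho(X)\mid Y]\big)$. Because the normal $a_l$ is constant, $G_l$ involves only the scalar Gaussian weight $a_l\cdot\xi$. This is why the bound will not depend on $n$.

Let $B=\sqrt{8\log\Lambda}$. Split $G_l=G'+G''$ according to whether $|a_l\cdot\xi|\le B$ or $|a_l\cdot\xi|>B$ inside the conditional expectation.

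For $G'$, the argument of $\mathcal D$ lies between $-B\Sigma$ and $B\Sigma$. So $G'$ has operator norm at most $B$. By (10) and (12),
$$\mathbb E|\langle v_l,G'u\rangle|\le B/\beta.\tag{15}$$

For $G''$, put $\zeta=(a_l\cdot\xi)\mathbf 1\{|a_l\cdot\xi|>B\}$ and $M=\mathbb E[\zeta\rho(X)\mid Y]$. In an eigenbasis of $\Sigma$ with eigenvalues $\nu_i$, the entry $G''_{ij}$ equals $M_{ij}$ divided by the logarithmic mean of $\nu_i$ and $\nu_j$. That mean is at least $\sqrt{\nu_i\nu_j}$. Thus
$$\mathbb E\big[|G''u(X)|^2\mid Y\big]\le\operatorname{tr}\big(\Sigma(G'')^2\big)\le\sum_{i,j}\frac{M_{ij}^2}{\nu_j}=\operatorname{tr}(M\Sigma^{-1}M).$$

The conditional second-moment matrix of $(u(X),\zeta u(X))$ is positive semidefinite. Add $\epsilon I$ to its upper left block and take the Schur complement. This gives $M\Sigma^{-1}M\preceq\mathbb E[\zeta^2\rho(X)\mid Y]$. Therefore
$$\mathbb E\big[|G''u(X)|^2\mid Y\big]\le\Lambda\,\mathbb E\zeta^2\le C\Lambda e^{-B^2/4}=C/\Lambda.$$
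The Cauchy–Schwarz inequality conditional on $Y$, together with (10) and (12), yields
$$\mathbb E|\langle v_l,G''u\rangle|\le C/\beta.\tag{16}$$

Substituting (15) and (16) into (14) and integrating over $s$, we obtain
$$H(0)-H(t)\le C\,\frac{tL}\beta\sqrt{\log\Lambda}\le\mathcal H.$$
Let $\epsilon\to0$. Then $H(t)$ tends to $\mathbb E\sum_j\lambda_j\log\lambda_j$. Since $\rho$ has rank at most one, $H(0)$ tends to $\mathbb E[|u|^2\log|u|^2]$. The latter is at least $\mathbb E[\tau\log\tau]$ by Jensen's inequality, because $\tau=P_t|u|^2$. This proves (13).

### B.3 From entropy to a set of patterns

Let $\delta=1/1536$. Let $W_y$ be the span of the eigenvectors of $P_t\rho(y)$ with $\lambda_j(y)>\tau(y)e^{-\mathcal H/\delta}$. Then $\dim W_y\le e^{\mathcal H/\delta}$. By (13), the remaining eigenvalues have expected sum at most $\delta$. In the coupling at scale $t$, this says that
$$\mathbb E\operatorname{dist}(u(X),W_Y)^2\le\delta.$$

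We next find a single subspace $W$ with
$$\dim W\le\Gamma(t)\,e^{C\Lambda\sqrt{\log\Lambda}},\qquad\mathbb E\operatorname{dist}(u(X),W)^2\le3\delta.\tag{17}$$
If $t=1$, then $W_y$ does not depend on $y$, and we take $W=W_y$.

Otherwise, put $\kappa=(2/t)^n(\Lambda/\delta)^2$. Draw $\lceil\kappa/\delta\rceil$ independent standard Gaussians $Y_j$, and let $W=\sum_jW_{Y_j}$. Call $x$ *typical* if $e^{|x|^2/2}\le2^n(\Lambda/\delta)^2$.

The law of $Y$ given $X=x$ has density at most $t^{-n}e^{|x|^2/2}$ relative to the standard Gaussian. For typical $x$, this is at most $\kappa$. Rejection sampling therefore selects from the $Y_j$ a point with this conditional law, failing with probability at most $e^{-1/\delta}\le\delta$. Hence, for typical $x$,
$$\mathbb E_W\operatorname{dist}(u(x),W)^2\le\mathbb E\big[\operatorname{dist}(u(x),W_Y)^2\mid X=x\big]+\delta|u(x)|^2.$$
Since $\mathbb Ee^{|X|^2/4}=2^{n/2}$, the other points have probability at most $\delta/\Lambda$. By (11), they contribute at most $\delta$. Averaging over $x$ shows that some choice of the $Y_j$ satisfies (17).

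By (9), (11), (17) and the Cauchy–Schwarz inequality,
$$\mathbb E\operatorname{dist}(\Psi,W)\le\frac\beta{16}+\mathbb E\big[\sqrt{\beta R}\,\operatorname{dist}(u,W)\big]\le\frac\beta{16}+\beta\sqrt{6\delta}=\frac\beta8.\tag{18}$$

To replace $W$ by a span of values of $\Psi$, we use the following result.

**Theorem 6** (Frieze, Kannan and Vempala [15]; see also [16]). *Let $f_1,\dots,f_r\in\mathbb R^p$, and let $W$ be a subspace of dimension at most $D$. For every integer $m\ge1$, there is a subspace $W'$ spanned by at most $m$ of the $f_i$ such that*
$$\sum_i\operatorname{dist}(f_i,W')^2\le\sum_i\operatorname{dist}(f_i,W)^2+\frac Dm\sum_i|f_i|^2.$$

For each open cell on which $\Psi\ne0$, take the vector $\Psi/\sqrt{|\Psi|}$ multiplied by the square root of the cell's probability. The squared norms of these vectors sum to $\beta$. Their squared distances to $W$ sum to at most $\beta/8$, by (18) and $\operatorname{dist}(\Psi,W)\le|\Psi|$.

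Apply Theorem 6 with $D=\max\{1,\dim W\}$ and $m=8D$. It gives a set $S$ of at most $8D$ patterns with
$$\mathbb E\Big[\frac{\operatorname{dist}(\Psi,\operatorname{span}\Psi(S))^2}{|\Psi|}\Big]\le\frac\beta4,$$
where $0/0=0$. The Cauchy–Schwarz inequality then gives $\mathbb E\operatorname{dist}(\Psi,\operatorname{span}\Psi(S))\le\beta/2$. This proves Lemma 5. ∎

### B.4 Iteration

Put $t=\min\{1,64N^{-1/n}\}$. We start with a set $S_0$ that is within Hamming distance $tL$ of the pattern of every open cell. For $t=1$, one pattern suffices. For $t<1$, we use the following bound.

**Theorem 7** (Haussler [9]). *Let $0<t\le1$. If a subset of $\{-1,1\}^L$ has VC dimension at most $n$ and its elements have pairwise Hamming distances greater than $tL$, then it has at most $e(n+1)(2e/t)^n$ elements.*

The patterns of open cells have VC dimension at most $n$, because $n+1$ hyperplanes cut $\mathbb R^n$ into fewer than $2^{n+1}$ open cells. A maximal separated subset therefore gives $|S_0|\le(4e^2/t)^n$.

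Set $\Lambda_*=c_0k/\sqrt{\log(2k)}$ for a small universal constant $c_0$. Given the current set $S\supseteq S_0$, let $\Psi$ be the projection of $\Phi$ onto the orthogonal complement of $\operatorname{span}\Phi(S)$. Then $\Psi$ has unit jumps, and $|\Psi(X)|=e(X)\le tL$ almost surely. As long as $\mathbb E|\Psi|\ge2tL/\Lambda_*$, add to $S$ the patterns supplied by Lemma 5. Each step at least halves $\mathbb E[e(X)]$. On termination,
$$\mathbb E[e(X)]\le\frac{2tL}{\Lambda_*}\le C\,\frac{L\sqrt{\log(2k)}}w,\qquad e(X)\le64LN^{-1/n}.$$

It remains to count the patterns. If $\Lambda_*<2$, no step is taken. Otherwise $k\ge1/c_0$, and there are at most $\log_2\Lambda_*$ steps, each with $\Lambda\le\Lambda_*\le2k$. For sufficiently small $c_0$, these steps add at most
$$\Gamma(t)\,e^{Cc_0k}\le\Gamma(t)\,2^k/8$$
patterns. If $t=1$, then $2^k\le2N$ gives $|S|\le1+N/4\le N/2$. If $t<1$, then $k\le n$ gives
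$$|S|\le\Big(\frac{4e^2}t\Big)^n+\frac18\Big(\frac4t\Big)^n\le\Big(\frac{32}t\Big)^n=2^{-n}N\le\frac N2.$$
This completes the proof of Theorem 2. ∎
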